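\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\LAG}{\mathcal{L}}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{\bf Risk-Constrained Linear-Quadratic Regulators: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the solution, due to Tsiamis, Kalogerias, Chamon, Ribeiro and Pappas, of the Linear Quadratic Regulator (LQR) problem with a predictive variance constraint. The horizon is finite, the state is fully observed, and the noise is i.i.d.\ with finite fourth moments. The weights satisfy $Q,R\succeq0$ and $R+B'QB\succ0$. The proof has two steps: i) a sum-of-squares identity gives the affine minimizer of the Lagrangian, and shows that the dual function is rational in the multiplier; ii) the risk and the cost of this minimizer are the slope and the intercept of a tangent to the dual function. Monotonicity in the multiplier follows by calculus, as does optimality for the constrained problem under Slater's condition. The argument needs no dynamic programming principle, no duality theorem, and no separate evaluation of the closed-loop risk.
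\end{abstract}

\section{Introduction}
A regulator with a small average cost may still respond badly to a rare, large disturbance. To limit this effect, Tsiamis, Kalogerias, Chamon, Ribeiro and Pappas~\cite{source} added to the LQR problem a bound on the accumulated one-step conditional variance of the state penalty, called the \emph{risk} below. Their main result has two parts. For each Lagrange multiplier, the Lagrangian is minimized by an explicit affine feedback \cite[Thm.~2]{source}. The smallest multiplier whose feedback meets the bound then solves the constrained problem, and it exists under Slater's condition \cite[Thm.~3]{source}.

An instance of their introductory example shows why a short proof is possible. Let $x_{t+1}=x_t+u_t+w_{t+1}$ with $x_0=0$, let $w_t$ equal $3$ with probability $1/3$ and $0$ otherwise, and take the cost $\E\sum_{t=0}^Nx_t^2$. For $\mu\ge0$, the least value of the cost plus $\mu$ times the risk is
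\[
2N+\frac{2N\mu}{1+8\mu}
\]
(see Section~\ref{sec:example}). The derivative of this rational function, $2N/(1+8\mu)^2$, is the risk of the minimizing policy. The response of the risk to $\mu$ can thus be read from the optimal value, without examining the closed loop. The same is true in general.

In this paper we reprove both parts of the result along these lines, under the hypotheses of \cite{source} or slightly weaker ones (Assumptions~\ref{ass:noise} and~\ref{ass:weights}). The contributions are the following.

\noindent\textbf{--One Identity for the Controller.}
The Lagrangian equals an explicit rational function of the multiplier plus a sum of squares, which vanishes only under the affine feedback (Theorem~\ref{thm:control}). Policies are compared directly, so no question of measurable selection arises.

\noindent\textbf{--One Tangent for the Multiplier.}
The cost and the risk of that feedback are read from a tangent to the dual function (Theorem~\ref{thm:primal}). This replaces three ingredients of \cite{source}: an exchange argument for monotonicity, a second system of backward recursions for continuity, and a cited optimality theorem.

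\noindent\textbf{--By-Products.}
The same lines show that the trade-off between cost and risk is strict unless both are constant, and they bound the optimal multiplier in terms of any strictly feasible policy. They also allow a singular input weight, as in the example.

\medskip
\textbf{\textit{Related Work:}}
The extension \cite{long} to partial observations keeps the plan of \cite{source}. Its Theorem~2 assumes continuity of the closed-loop risk, which is then checked by further recursions. The variants in \cite{koumpis,hui} rely on the same cited optimality theorem. The recent work \cite{wei} treats temporally coupled states for a fixed multiplier, by appeal to general dynamic programming theorems.

Both of our tools are classical. Completing squares along trajectories is a textbook method in stochastic control \cite[Ch.~8]{astrom}, and the tangent argument is the envelope theorem \cite{danskin,milgrom}. Reducing a quadratically constrained control problem to a search over a multiplier in a Riccati equation is also well established \cite{lim,lee}. For infinite-horizon risk-constrained LQR, the constraint residual serves as a dual (sub)gradient in \cite{zhao}. What we add is the order of the argument: smoothness of the dual function is evident from its formula, and everything needed about the multiplier is deduced from it.

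\medskip
\textbf{\textit{Notation:}}
A prime denotes transposition and a dot denotes differentiation in $\mu$. We write $\|z\|_H^2=z'Hz$ and $x_{s:t}=(x_s,\dots,x_t)$.

\section{Risk-Constrained LQR Formulation}
The system is
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad t=0,\dots,N-1,
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^p$ and deterministic $x_0$. The $w_t$ are independent copies of a random vector $w$. Put $\F_t=\sigma(x_{0:t},u_{0:t})$. An input sequence $u=u_{0:N-1}$ is \emph{admissible}, written $u\in\U$, if each $u_t$ is square-integrable and each $w_{t+1}$ is independent of $\F_t$. History-dependent and randomized policies are allowed.

\begin{assumption}[\textbf{Noise}]\label{ass:noise}
$\E\|w\|^4<\infty$.
\end{assumption}
\begin{assumption}[\textbf{Weights}]\label{ass:weights}
$Q\succeq0$, $R\succeq0$ and $R+B'QB\succ0$.
\end{assumption}
\noindent Assumption~\ref{ass:weights} holds in the setting of \cite{source}, where $Q\succeq0$ and $R\succ0$. The problem is
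\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{u\in\U}\quad&J(u)\triangleq\E\Big\{x_N'Qx_N+\sum_{t=0}^{N-1}(x_t'Qx_t+u_t'Ru_t)\Big\}\\
\mathrm{s.t.}\quad&\E\sum_{t=1}^N\Delta_t^2\le\epsilon,\qquad
\Delta_t\triangleq x_t'Qx_t-\E(x_t'Qx_t\mid\F_{t-1}).
\end{aligned}
\end{equation}

Two consequences of admissibility are used throughout. The states are square-integrable, so every quadratic function of states and inputs is integrable. Also, a conditional expectation given $\F_t$ is computed by holding $(x_t,u_t)$ fixed and averaging over $w_{t+1}$.

\section{Optimal Risk-Aware LQR Controllers}
We first write the constraint in quadratic form (Proposition~\ref{prop:risk}). We then minimize the Lagrangian (Theorem~\ref{thm:control}) and select the multiplier (Theorem~\ref{thm:primal}). Let
\[
\bar w=\E w,\qquad\delta=w-\bar w,\qquad W=\E\,\delta\delta',\qquad
M_3=\E\,\delta\delta'Q\delta,\qquad m_4=\Var(\delta'Q\delta).
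\]

\begin{proposition}[\textbf{Quadratic Constraint}]\label{prop:risk}
Under Assumptions~\ref{ass:noise} and~\ref{ass:weights}, the risk is finite for every $u\in\U$, and the constraint in \eqref{eq:problem} is equivalent to
\[
J_R(u)\triangleq\E\sum_{t=1}^Nr(x_t)\le\bar\epsilon,
\]
where $r(x)\triangleq4x'QWQx+4M_3'Qx$ and $\bar\epsilon\triangleq\epsilon-Nm_4+4N\Tr\{(QW)^2\}$.
\end{proposition}
\noindent The short computation is in the Appendix.

\subsection{The Lagrangian and the Dual Function}
For real $\mu$, set
\[
\LAG(u,\mu)\triangleq J(u)+\mu\,(J_R(u)-\bar\epsilon),\qquad
D(\mu)\triangleq\inf_{u\in\U}\LAG(u,\mu).
\]
We allow negative $\mu$ so that $\mu=0$ will be an interior point when we take tangents. With $Q_\mu\triangleq Q+4\mu QWQ$, define the stage cost and the cost-to-go by
\begin{align*}
g(x)&\triangleq x'Qx+\mu r(x)=x'Q_\mu x+4\mu M_3'Qx,\\
C_s(u)&\triangleq\E\Big\{g(x_N)+\sum_{t=s}^{N-1}\big(g(x_t)+u_t'Ru_t\big)\,\Big|\,\F_s\Big\}.
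\end{align*}
Since the sum in $J_R$ starts at $t=1$,
\begin{equation}\label{eq:lagrangian}
\LAG(u,\mu)=\E\,C_0(u)-\mu\,(r(x_0)+\bar\epsilon).
\end{equation}

\subsection{Optimal Risk-Aware Control Policies}
Define quadratics $f_t(x)=x'V_tx+2v_t'x+c_t$ as follows. Start from $f_N=g$, that is, $V_N=Q_\mu$, $v_N=2\mu QM_3$ and $c_N=0$. For $t=N-1,\dots,0$, let
\begin{equation}\label{eq:recursion}
\begin{aligned}
H_t&=R+B'V_{t+1}B, & b_t&=V_{t+1}\bar w+v_{t+1},\\
K_t&=-H_t^{-1}B'V_{t+1}A, & k_t&=-H_t^{-1}B'b_t,\\
V_t&=Q_\mu+A'V_{t+1}A-K_t'H_tK_t,\qquad & v_t&=2\mu QM_3+(A+BK_t)'b_t,\\
c_t&=\E f_{t+1}(w)-k_t'H_tk_t.
\end{aligned}
\end{equation}
Here $\E f_{t+1}(w)=c_{t+1}+\Tr(WV_{t+1})+\bar w'V_{t+1}\bar w+2v_{t+1}'\bar w$.

\begin{theorem}[\textbf{Optimal Risk-Aware Controls}]\label{thm:control}
Under Assumptions~\ref{ass:noise} and~\ref{ass:weights}, there is an open interval $\I\supset[0,\infty)$ on which every $H_t\succ0$ and all quantities in \eqref{eq:recursion} are rational functions of $\mu$ without poles. For $\mu\in\I$ and $s\le N-1$, the optimal cost-to-go, i.e., the almost sure minimum of $C_s$ over admissible $u_{s:N-1}$, is $f_s(x_s)$. The policy
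\begin{equation}\label{eq:policy}
u_t^*(\mu)=K_tx_t+k_t
\end{equation}
is the almost surely unique minimizer of $\LAG(\cdot,\mu)$ over $\U$, and
\begin{equation}\label{eq:dual}
D(\mu)=f_0(x_0)-\mu\,(r(x_0)+\bar\epsilon).
\end{equation}
\end{theorem}

\begin{proof}
Let $\mu\ge0$, so that $V_N\succeq Q$. If $V_{t+1}\succeq Q$, then $H_t\succeq R+B'QB\succ0$ and
\[
V_t=Q_\mu+K_t'RK_t+(A+BK_t)'V_{t+1}(A+BK_t)\succeq Q.
\]
So every $H_t\succ0$. The recursion uses only sums, products and the inverses $H_t^{-1}$. Its outputs are therefore rational in $\mu$, and by continuity the finitely many $H_t$ stay positive definite slightly to the left of $0$. This gives $\I$.

Fix $\mu\in\I$. For all $x\in\R^n$ and $a\in\R^p$, we claim that
\begin{equation}\label{eq:step}
g(x)+a'Ra+\E f_{t+1}(Ax+Ba+w)=f_t(x)+\|a-K_tx-k_t\|_{H_t}^2.
\end{equation}
Indeed, put $y=Ax+Ba$ in $\E f_{t+1}(y+w)=y'V_{t+1}y+2b_t'y+\E f_{t+1}(w)$. The terms on the left of \eqref{eq:step} that contain $a$ are $a'H_ta-2a'H_t(K_tx+k_t)$. Subtracting the square on the right leaves
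\[
g(x)+x'A'V_{t+1}Ax+2b_t'Ax+\E f_{t+1}(w)-\|K_tx+k_t\|_{H_t}^2,
\]
which is $f_t(x)$ by \eqref{eq:recursion}, because $-K_t'H_tk_t=(BK_t)'b_t$.

For $u\in\U$, evaluate \eqref{eq:step} at $(x_t,u_t)$, where its third term is $\E(f_{t+1}(x_{t+1})\mid\F_t)$. Condition on $\F_s$ and sum over $t\ge s$. The terms $f_t$ telescope and $f_N=g$, so
\begin{equation}\label{eq:squares}
C_s(u)=f_s(x_s)+\E\Big\{\sum_{t=s}^{N-1}\|u_t-K_tx_t-k_t\|_{H_t}^2\,\Big|\,\F_s\Big\}.
\end{equation}
The last term is nonnegative. It is almost surely zero exactly when \eqref{eq:policy} is followed from time $s$ on, which is admissible because the feedback is causal and affine. This identifies the optimal cost-to-go. The case $s=0$ and \eqref{eq:lagrangian} give the remaining claims.
\end{proof}

\begin{remark}[\textit{Skewness and mean terms}]\label{rem:split}
The recursion for $v_t$ is linear. Hence $v_t=2\mu S_tM_3+T_t\bar w$ and $k_t=l_t+h_t$, where $S_N=Q$, $T_N=0$ and
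\begin{align*}
S_t&=(A+BK_t)'S_{t+1}+Q, & l_t&=-2\mu H_t^{-1}B'S_{t+1}M_3,\\
T_t&=(A+BK_t)'(T_{t+1}+V_{t+1}), & h_t&=-H_t^{-1}B'(V_{t+1}+T_{t+1})\bar w.
\end{align*}
These are the formulas of \cite[Thm.~2]{source}, apart from a misprint there: the recursion for $c_{t-1}$ has $S_N$ in place of $S_t$ (compare \cite[Eq.~(17)]{long}).
\end{remark}

For completeness we record the stability statement \cite[Cor.~1]{source}. As in that paper, it is a consequence of classical Riccati theory. Neither theorem depends on it.

\begin{corollary}[\textbf{Internal Stability}]
In addition to Assumptions~\ref{ass:noise} and~\ref{ass:weights}, let $R\succ0$, $(A,B)$ be stabilizable and $(A,Q^{1/2})$ be detectable. Fix $\mu\ge0$. As $N-t\to\infty$, $V_t$ converges exponentially to the unique stabilizing solution $V$ of
\[
V=Q_\mu+A'VA-A'VB(R+B'VB)^{-1}B'VA.
\]
The quantities $K_t,S_t,T_t,l_t,h_t$ converge exponentially to the stationary values of their recursions. The limit $K$ of $K_t$ makes the spectral radius of $A+BK$ less than one.
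\end{corollary}

\begin{proof}
We use the following fact \cite[Ch.~4, in dual form]{anderson}. If $R\succ0$, $(A,B)$ is stabilizable and $(A,Q_\mu^{1/2})$ is detectable, then the Riccati iteration started from a positive semidefinite matrix converges exponentially to its unique stabilizing fixed point. Detectability holds here because $\ker Q_\mu\subseteq\ker Q$. This settles $V_t$ and $K_t$.

Put $F_t=(A+BK_t)'$, $F=(A+BK)'$ and $S=(I-F)^{-1}Q$. Then $S_t-S=F_t(S_{t+1}-S)+(F_t-F)S$. In an operator norm with $\|F\|<1$, this recursion is a uniform contraction once $N-t$ is large, and its forcing term is exponentially small. So $S_t\to S$ exponentially. The same argument gives $T_t\to(I-F)^{-1}FV$, and Remark~\ref{rem:split} then covers $l_t$ and $h_t$.
\end{proof}

\subsection{Recovery of Primal-Optimal Solutions}
By Theorem~\ref{thm:control}, $D$ is rational and smooth on $\I$. It is also concave there, being a minimum of affine functions of $\mu$. These two facts determine the multiplier.

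\begin{theorem}[\textbf{Primal-Optimal Solution}]\label{thm:primal}
Under Assumptions~\ref{ass:noise} and~\ref{ass:weights}, for every $\mu\ge0$,
\begin{equation}\label{eq:tangent}
J_R(u^*(\mu))-\bar\epsilon=\dot D(\mu),\qquad J(u^*(\mu))=D(\mu)-\mu\dot D(\mu).
\end{equation}
Let $\mu^*\triangleq\inf\{\mu\ge0:J_R(u^*(\mu))\le\bar\epsilon\}$, with $\inf\emptyset=\infty$. Then:
\begin{enumerate}
\item On $[0,\infty)$, $J_R(u^*(\mu))$ is nonincreasing and $J(u^*(\mu))$ is nondecreasing. Either both are strictly monotone or both are constant.
\item If $\mu^*<\infty$, then $u^*(\mu^*)$ is the almost surely unique solution of \eqref{eq:problem}, and its cost is $D(\mu^*)=\max_{\mu\ge0}D(\mu)$.
\item If Slater's condition holds, i.e., $\gamma\triangleq\bar\epsilon-J_R(u^\dagger)>0$ for some $u^\dagger\in\U$, then $\mu^*\le J(u^\dagger)/\gamma<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
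The line $\lambda\mapsto\LAG(u^*(\mu),\lambda)$ lies above $D$ on $\I$ and touches it at the interior point $\mu$. It is therefore the tangent at $\mu$. Comparing slopes and intercepts gives \eqref{eq:tangent}.

1) The two expressions in \eqref{eq:tangent} have derivatives $\ddot D\le0$ and $-\mu\ddot D\ge0$. The rational function $\ddot D$ either vanishes identically or has finitely many zeros.

2) Since $\mu^*=\inf\{\mu\ge0:\dot D(\mu)\le0\}$ and $\dot D$ is continuous, $\dot D(\mu^*)\le0$, with equality if $\mu^*>0$. By \eqref{eq:tangent}, $u^*(\mu^*)$ is feasible and has cost $D(\mu^*)$. Every feasible $u$ and every $\mu\ge0$ satisfy
\[
J(u)\ge\LAG(u,\mu)\ge D(\mu).
\]
So $u^*(\mu^*)$ is optimal and $\mu^*$ maximizes $D$. Any other optimal $u$ minimizes $\LAG(\cdot,\mu^*)$, and so equals $u^*(\mu^*)$ almost surely.

3) If $\mu\ge0$ and $\dot D(\mu)>0$, then
\[
0\le J(u^*(\mu))+\mu\dot D(\mu)=D(\mu)\le\LAG(u^\dagger,\mu)=J(u^\dagger)-\mu\gamma.
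\]
Hence $\dot D(\mu)\le0$ for all $\mu>J(u^\dagger)/\gamma$.
\end{proof}

Under Slater's condition, $\mu^*$ can thus be located by bisection on the sign of $\dot D$ in $[0,J(u^\dagger)/\gamma]$. The value $\dot D(\mu)$ is obtained by differentiating \eqref{eq:recursion} and \eqref{eq:dual}.

\section{Example and Discussion}\label{sec:example}
Take $A=B=Q=1$ and $R=0$, and let $w$ equal $\beta>2$ with probability $1/\beta$ and $0$ otherwise. This is the introductory example of \cite{source}. Here $\bar w=1$, $W=\beta-1$, $M_3=W(\beta-2)$ and $m_4=W(\beta-2)^2$. The recursion \eqref{eq:recursion} gives
\[
K_t=-1,\qquad V_t=Q_\mu=1+4\mu W,\qquad v_t=2\mu M_3,\qquad
c_t-c_{t+1}=WQ_\mu-4\mu^2M_3^2/Q_\mu.
\]
Since $M_3^2=Wm_4$, we obtain
\[
u_t^*(\mu)=-x_t-1-\frac{2\mu W(\beta-2)}{1+4\mu W},\qquad
D(\mu)=x_0^2+NW+\frac{N\mu m_4}{1+4\mu W}-\mu\epsilon.
\]
The case $\beta=3$, $x_0=0$ is the one in the Introduction. By \eqref{eq:tangent}, the risk of $u^*(\mu)$ is $\dot D(\mu)+\epsilon=Nm_4/(1+4\mu W)^2$. For $\epsilon>0$, therefore,
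\[
\mu^*=\frac{1}{4W}\max\Big\{0,\sqrt{Nm_4/\epsilon}-1\Big\}.
\]
For $\epsilon=0$ the policy $u_t=-x_t-\beta/2$ is feasible, but $\mu^*=\infty$. So feasibility alone cannot replace Slater's condition.

The moment computation in the Appendix and the algebra behind \eqref{eq:step} are those of \cite{source}, in condensed form. The saving lies in what surrounds them. Summing \eqref{eq:step} makes the Bellman principle unnecessary, and \eqref{eq:tangent} removes the analysis of the closed loop.

In particular, the second system of recursions in \cite[Prop.~2]{source}, used there to prove continuity of the risk, is just the derivative of the first. To see this, differentiate \eqref{eq:step} in $\mu$ at fixed $(x,a)$ and then put $a=K_tx+k_t$. The square contributes nothing, and we get
\[
\dot f_t(x)=r(x)+\E\dot f_{t+1}\big((A+BK_t)x+Bk_t+w\big),\qquad\dot f_N=r.
\]
By \eqref{eq:dual} and \eqref{eq:tangent}, $J_R(u^*(\mu))=\dot f_0(x_0)-r(x_0)$. (The term $r(x_0)$ should also be subtracted in \cite[Prop.~2]{source}.)

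\section{Conclusion and Future Work}
The finite-horizon, fully observed risk-constrained LQR problem is solved by the identity \eqref{eq:squares} and the tangent formulas \eqref{eq:tangent}. The second step uses little about the system beyond smoothness of the dual function. We have not treated partial observations with non-Gaussian noise \cite{long}, where the Riccati coefficients are random and this smoothness would need its own proof.

\section*{Appendix: Proof of Proposition~\ref{prop:risk}}
Write $x_t=y+\delta_t$. Here $y=Ax_{t-1}+Bu_{t-1}+\bar w$ is $\F_{t-1}$-measurable, while $\delta_t=w_t-\bar w$ is independent of $\F_{t-1}$ and distributed as $\delta$. Holding $y$ fixed and averaging over $\delta$,
\begin{align*}
\E(\Delta_t^2\mid\F_{t-1})&=\Var(2y'Q\delta+\delta'Q\delta)=4y'QWQy+4y'QM_3+m_4=r(y)+m_4,\\
\E(r(x_t)\mid\F_{t-1})&=r(y)+4\Tr\{(QW)^2\}.
\end{align*}
Since $\Delta_t^2\ge0$ and $r(x_t)$ is integrable, we may take expectations, which gives
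\[
\E\Delta_t^2=\E\,r(x_t)+m_4-4\Tr\{(QW)^2\}<\infty.
\]
Summing over $t$ yields $\E\sum_{t=1}^N\Delta_t^2-\epsilon=J_R(u)-\bar\epsilon$.\hfill$\square$

\end{document}
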